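# Controllability from Unsynchronized Coarse Measurements: A Sharp Resolution Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the average controllability of groups of nodes can be learned from a coarse summary of a stochastic block model when every measured group mixes several communities. The network has $n$ nodes, $K$ communities and density $\rho$, with self-loops allowed. We observe only the edge counts among $m$ groups of $r$ nodes. The expected counts do not determine controllability, but we show that their variance and skewness supply what is missing.

We assume a generic connectivity matrix and balanced, well-conditioned group compositions, with $m\to\infty$, $n\rho^2\to\infty$ and $r^2\rho\ge1$. We give an estimator that is consistent whenever $m\rho^{3/2}/r\to\infty$. In the regime $r\to\infty$, $r\rho^2\ge1$, this condition is also necessary for $K\ge4$. For $K\le3$, in the same regime and with the connectivity matrix confined to a small known neighborhood, the necessary and sufficient condition is $m\rho\to\infty$. In particular, for a dense, fully covered network with four or more communities, consistent estimation is possible exactly when $m/\sqrt n\to\infty$.

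## 1 Introduction

A brain image records connections between bundles of neurons, and a stimulating electrode acts on a whole bundle. Deciding where to stimulate therefore means comparing the controllability of groups of nodes whose wiring cannot be seen [3]. Ghoroghchian, Anguluri, Dasarathy and Draper [1] formalized this task. They draw a fine network from a stochastic block model (SBM), merge groups of nodes into coarse nodes (*c-nodes*), and estimate the average controllability of each group from the coarse graph.

Both of their guarantees rely on *synchronization* between measurements and communities. The bound for their reduced-order model contains terms that measure overlap. Their learning-based method assumes that each community has a *pure* c-node, lying entirely inside it. An instrument that is blind to the communities need not produce any pure c-node. We therefore ask: **is synchronization needed at all, and what does its absence cost?**

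The expected coarse graph suggests that it is needed, because two networks with different controllability can have the same expected summary (Example 1). However, a coarse edge is a sum of Bernoulli variables. Its variance falls short of its mean by the sum of the squared edge probabilities, and its third cumulant involves their cubes. These deviations from a Poisson law carry information about the inside of a c-node.

Our contributions are the following. The standing assumptions are in Section 2.

1. In Section 3, we prove that three moments determine a generic connectivity matrix and the compositions of all c-nodes, for every $K$. Two moments suffice locally for $K\le3$. For $K\ge4$ they leave a continuum of solutions.

2. In Section 4, we construct an estimator that needs no pure c-node. Apart from terms that vanish under the standing assumptions, its error is of order $r/(m\rho^{3/2})$. In the local problem with $K\le3$, this improves to $1/(m\rho)$.

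3. In Section 5, we prove that both thresholds are sharp when $r\to\infty$ and $r\rho^2\ge1$. The two rates are also minimax in a polynomial range above the thresholds.

### 1.1 Related work

*Coarsened block models*: The measurement model comes from [2], which derives the Poisson-binomial law of the counts and recovers communities under restrictions on the overlap. The controllability problem and its error metric come from [1].

*Mixed membership*: The expected coarse graph has the form of a mixed-membership SBM. For that model with Bernoulli edges, pure nodes are necessary for identifiability [4, Theorem 2.2]. Our results show that aggregated counts escape this obstruction. Generic identifiability of fully observed block models is studied in [8].

*Aggregated network data*: Hoffmann [5] fits a latent space model using means and variances of group-to-group counts. In aggregated relational data, every fine node reports its own counts to the groups. There, Davison and Ward [6] characterize what the mean identifies. The work closest in spirit to ours is that of Tseng [7], who uses mixed third moments to obtain a sharp resolution threshold for two communities with known connection probabilities. In our setting both endpoints of an edge are aggregated, no fine node is observed, and the connectivity matrix is unknown.

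*Techniques*: The departure of Bernoulli sums from the Poisson law is classical [10], and cumulants are used in optics to resolve structure below the resolution limit [11]. Our uniqueness proof adapts the tangent-space method of Chiantini and Ottaviani [9]. The converse combines Le Cam's two-point method [15] with a transference theorem for lattices [13].

**Notation**: We write $\mathbf 1$ for the all-ones vector, $e_a$ for a standard basis vector, $\odot$ for the entrywise product, and $Q^{\odot k}$ for the entrywise power. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A symmetric matrix is *generic* if it avoids the zero set of a nonzero polynomial that depends only on $K$. The constants $c,C>0$ and the symbol $O_P$ are uniform over the class of instances under discussion.

## 2 Preliminaries and Problem Statement

### 2.1 Fine graph, dynamics and coarse measurements

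The $n$ nodes form $K\ge2$ communities with relative sizes $d=(d_1,\dots,d_K)^\top$. The adjacency matrix $A$ is symmetric. Its entries $A_{uv}$, $u\le v$, are independent Bernoulli variables, with mean $\rho Q_{ab}$ when $u$ and $v$ lie in communities $a$ and $b$. As in [1], this includes $u=v$. The dynamics are
$$x[t+1]=A_{\rm nom}x[t]+Bu[t],\qquad A_{\rm nom}=A/(\epsilon+\lambda_1),$$
where $\lambda_1$ is the spectral radius of $A$ and $\epsilon>0$ is fixed.

The c-nodes are disjoint deterministic sets $\mathcal K_1,\dots,\mathcal K_m$ of size $r$. Row $i$ of $W\in\mathbb R^{m\times n}$ equals $1/r$ on $\mathcal K_i$ and zero elsewhere. We observe the coarse graph $WAW^\top$, or equivalently the counts $X=r^2WAW^\top$.

Let $\Phi_{ia}$ be the fraction of $\mathcal K_i$ lying in community $a$, and let $\phi_i^\top$ be row $i$ of $\Phi$. With $B_i=\operatorname{Diag}(W_{i\cdot})$, the group average controllability and the *controllability profile* are
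$$\theta_i=\operatorname{tr}\sum_{\ell\ge0}A_{\rm nom}^\ell B_iB_i^\top A_{\rm nom}^\ell,\qquad \pi=\frac{r\theta-\mathbf 1}{\|r\theta-\mathbf 1\|_1}.$$

### 2.2 Problem statement

Given $X$, $K$, $r$ and $\rho$, we seek $\hat\pi$ with $\|\hat\pi-\pi\|_1\to0$ in probability. This is the error metric of [1].

**Assumption 1 (Scaling).** $K$ is fixed, $0<\rho\le1$, $m\to\infty$, $n\rho^2\to\infty$ and $r^2\rho\ge1$.

**Assumption 2 (Class of instances).** $Q$ lies in a fixed compact set $\mathcal Q$ of invertible symmetric matrices with entries in $(0,1)$. For a fixed $\kappa\in(0,1/K)$ and a sequence $\beta$ with $1/n\le\beta\to0$,
$$\lambda_{\min}(\Phi^\top\Phi/m)\ge\kappa,\qquad \|\Phi^\top\mathbf 1/m-d\|_\infty\le\beta .$$

The first inequality says that the compositions vary in all directions. The second says that the measured nodes represent the community sizes. It is automatic under full coverage, $n=mr$. Neither requires any c-node to be close to pure.

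Let $v$ be the Perron vector of $Q\operatorname{Diag}(d)$, and set $w(Q,d)=v^{\odot2}/(d^\top v^{\odot2})$. A standard perturbation argument reduces $\pi$ to this vector.

**Lemma 1 (Limiting profile).** Under Assumptions 1 and 2,
$$\|\pi-\Phi\,w(Q,d)/m\|_1=O_P(\xi),\qquad \xi=\beta+(n\rho)^{-1/2}+(n\rho^2)^{-1}.$$

For $i\ne j$, the count $X_{ij}$ is a sum of $r^2$ independent Bernoulli variables. The sum of the $k$-th powers of their means is the $(i,j)$ entry of
$$P^{(k)}=r^2\rho^k\,\Phi Q^{\odot k}\Phi^\top. \tag{1}$$
Hence the first three cumulants of $X_{ij}$ are the $(i,j)$ entries of
$$P^{(1)},\qquad P^{(1)}-P^{(2)},\qquad P^{(1)}-3P^{(2)}+2P^{(3)}. \tag{2}$$

**Example 1.** Take $K=2$, $d=(\frac12,\frac12)^\top$, and two equally numerous types of c-node. Let
$$Q=\begin{pmatrix}.88&.06\\.06&.72\end{pmatrix},\qquad Q'=\begin{pmatrix}.5625&.3375\\.3375&.4825\end{pmatrix}.$$
In the first network, the matrix is $Q$ and the compositions are $(\frac34,\frac14)$ and $(\frac14,\frac34)$. In the second, the matrix is $Q'$ and both types are pure. The expected coarse graphs coincide. Yet the first type carries 70% of the limiting profile in the first network and about 56% in the second.

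The variances tell the networks apart. Between two c-nodes of the first type, the ratio of variance to mean is $1-0.8344\rho$ in the first network and $1-0.5625\rho$ in the second.

## 3 Identifying the Fine Network: Moments of the Counts

Suppose that $(\Phi,Q)$ and $(\Phi',Q')$ give the same $P^{(1)},\dots,P^{(s)}$, with $\Phi$ and $Q$ of rank $K$. Then $\Phi'=\Phi N$, where
$$N\mathbf 1=\mathbf 1,\qquad NQ'^{\odot k}N^\top=Q^{\odot k}\quad(1\le k\le s). \tag{3}$$
A permutation matrix $N$ only relabels the communities. To linearize (3), let $\mathcal L=\{L\in\mathbb R^{K\times K}:L\mathbf 1=0\}$ and define
$$(J_kL)_{ab}=\sum_cL_{ac}(Q_{cb}-Q_{ab})^k+\sum_cL_{bc}(Q_{ac}-Q_{ab})^k,\qquad L\in\mathcal L. \tag{4}$$

**Definition 1 (Resolvability).** Let $s\in\{2,3\}$. An invertible $Q$ is *$s$-resolvable within* a set $\mathcal S$ of symmetric matrices if:

- (i) every solution of (3) with $Q'\in\mathcal S$ has $N$ a permutation matrix;
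- (ii) the only $L\in\mathcal L$ with $J_kL=0$ for all $2\le k\le s$ is $L=0$.

**Theorem 1 (Number of moments needed).** Let $Q$ be generic.

- (a) For every $K\ge2$, $Q$ is 3-resolvable within the set of all real symmetric matrices.
- (b) For $K\le3$, if $\mathcal S$ is a sufficiently small closed ball around $Q$, then every member of $\mathcal S$ is 2-resolvable within $\mathcal S$.
- (c) For $K\ge4$ and $s=2$, the solutions of (3) near $(I,Q)$ form a manifold $t\mapsto(N(t),Q(t))$ of dimension at least $K(K-3)/2$, with $N(0)=I$. For every $z\notin\mathbb R\mathbf 1$, the derivative of $N(t)z$ at $t=0$, taken modulo $\mathbf 1$, has rank at least $K-3$.

The change at $K=4$ reflects a count. The matrix $N$ has $K(K-1)$ free entries. The means determine $Q'$ from $N$, and the variances then impose $K(K+1)/2$ equations.

**Remark 1 (Genericity is needed).** Let $Q=(p-q)I+q\mathbf 1\mathbf 1^\top$ with $p>q$ and $K\ge3$. This is the model simulated in [1]. Here the law of $X$ depends on $\Phi$ only through $\Phi\Phi^\top$ (cf. [2, Lemma 1]).

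Suppose that $n=mr$, that $K$ divides $r$, and that all $\Phi_{ia}<2/K$. Then $\Phi'=\frac2K\mathbf 1\mathbf 1^\top-\Phi$ gives exactly the same law. The limiting profiles agree only if $w_a+w'_a$ is independent of $a$. Now $w_a\propto(\lambda-(p-q)d_a)^{-2}$, where $\lambda$ is the Perron eigenvalue, and similarly for $w'_a$ with $d_a'=2/K-d_a$. Both are strictly convex in $d_a$. So the profiles differ whenever $d$ has three distinct entries.

**Remark 2 (Part (b) is only local).** Let $K=2$, $Q=c\mathbf 1\mathbf 1^\top+\operatorname{Diag}(\alpha,\alpha')$ and $\gamma=\alpha+\alpha'$. Put $u(x)=x(1-x)$ and $g(x)=(\gamma x-\alpha')^2+\gamma^2u(x)/2$. For $\mathbf x=(x,1-x)$ and $\mathbf y=(y,1-y)$,
$$\mathbf xQ^{\odot2}\mathbf y^\top-(\mathbf xQ\mathbf y^\top)^2=u(x)g(y)+u(y)g(x).$$
If $\gamma^2>8\alpha\alpha'>0$, then $g$ has two real roots. Using them for the rows of $N^{-1}$ gives a second solution of (3) with $s=2$.

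## 4 Approximating Group Average Controllability: Moment-based Approach

Each count is observed only once, so its moments cannot be estimated separately. We instead predict its mean from other counts and average polynomials of the residuals over many pairs. Define
$$\mu=r^2\rho,\qquad \eta_1=\frac1{mr\sqrt\rho}\ \le\ \eta_2=\frac1{m\rho}\ \le\ \eta_3=\frac r{m\rho^{3/2}},$$
$$\Psi_s(G,Q)=\big(G\mathbf 1,\ GQG^\top,\ \dots,\ GQ^{\odot s}G^\top\big).$$
The number $\eta_k$ is the ratio of $\mu^{k/2}/m$, the noise in an average of about $m^2$ such polynomials of degree $k$, to the signal $r^2\rho^k$ in (1).

**Algorithm 1 (Moment-based inference of the profile).** The input is $X$, an order $s\in\{2,3\}$, and a compact set $\mathcal S$ of symmetric matrices.

1. Assign the c-nodes independently and uniformly to six sets $I_1,\dots,I_6$.
2. Let $U_1$ be $\sqrt m$ times the matrix of the top $K$ left singular vectors of $X_{I_1,I_5}$. For $a=2,3,4$, define $U_a$ in the same way from $X_{I_a,I_6}$.
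3. Set $H_{ab}=U_a^\top X_{I_a,I_b}U_b/(m^2\mu)$ for $a\ne b$, and $y_i^a=U_a^\top X_{I_a,i}/(m\mu)$. Set $T=H_{13}H_{23}^{-1}$.
4. For $i\in I_1$ and $j\in I_2$, set $Y_{ij}=X_{ij}-\mu\,(y_i^3)^\top H_{43}^{-1}y_j^4$. Entrywise on $I_1\times I_2$, set
$$Z^{(1)}=X,\qquad Z^{(2)}=X-Y^2,\qquad Z^{(3)}=X-\tfrac32XY+\tfrac12Y^3.$$
5. Set $S_k=U_1^\top Z^{(k)}U_2T^\top/(m^2r^2\rho^k)$. Among $\|G\|\le1$ and $Q'\in\mathcal S$, let $(\hat G,\hat Q)$ minimize the Euclidean distance from $\Psi_s(G,Q')$ to $(U_1^\top\mathbf 1/m,S_1,\dots,S_s)$.
6. Set $\hat\phi_i=(\hat G\hat Q)^{-1}y_i^1$ for $i\notin I_1\cup I_5$, and $\hat\phi_i=(\hat G\hat Q)^{-1}Ty_i^2$ otherwise.
7. Return $\hat\pi=\hat\Phi\,w(\hat Q,\hat\Phi^\top\mathbf 1/m)/m$. If any step is undefined, return $\mathbf 1/m$.

The minimization has $O(K^2)$ variables, however large the network is.

**Theorem 2 ($\ell_1$ error bound without pure c-nodes).** Let Assumptions 1 and 2 hold. Suppose that $\mathcal Q\subset\mathcal S$, that each member of $\mathcal Q$ is $s$-resolvable within $\mathcal S$, and that $\eta_s\to0$. Then, up to relabeling,
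$$\|\hat Q-Q\|=O_P(\eta_s),\qquad \frac1m\sum_i\|\hat\phi_i-\phi_i\|=O_P\big(\eta_s+(m\mu)^{-1/2}\big).$$
Moreover,
$$\|\hat\pi-\pi\|_1=O_P\big(\eta_s+(m\mu)^{-1/2}+\xi\big).$$

By Theorem 1(a), the choice $s=3$ applies to every compact set $\mathcal Q$ of generic matrices with entries in $(0,1)$. We may then take $\mathcal S$ to be all symmetric matrices with entries in $[0,1]$, so the algorithm needs no knowledge of $\mathcal Q$.

## 5 Limits of Approximation: The Resolution Threshold

The term $\eta_3$ grows with $r$, because larger groups make the counts more nearly Gaussian and hide their skewness. The next theorem shows that no method avoids this loss when $K\ge4$.

**Theorem 3 (Minimax lower bound).** Let Assumption 1 hold, and let $\mathcal Q$ have nonempty interior. Take $s=2$ with any $K\ge2$, or $s=3$ with $K\ge4$, and put $\eta=\min(1,\eta_s)$. Suppose that $r\to\infty$ and $\liminf r\rho^2\eta^4>0$. Then there is $c>0$ such that, eventually,
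$$\inf_{\hat\pi}\ \sup\ \mathbb P\big(\|\hat\pi-\pi\|_1\ge c\eta\big)\ge\tfrac13 .$$
The supremum is over the instances allowed by Assumption 2.

**Corollary 1 (Sharp threshold).** Let $m,r\to\infty$ with $r\rho^2\ge1$, and consider the instances of Assumption 2.

- (a) Let $K\ge4$, and let $\mathcal Q$ consist of generic matrices and have nonempty interior. A uniformly consistent estimator exists if and only if $m\rho^{3/2}/r\to\infty$.
- (b) Let $K\le3$, and let $\mathcal Q$ be a sufficiently small closed ball around a generic matrix. A uniformly consistent estimator exists if and only if $m\rho\to\infty$.

Take $s=3$ in (a) and $s=2$ in (b). If $\eta_s\to0$, $r\rho^2\eta_s^4\ge1$ and $\beta=O(\eta_s)$, then the minimax rate in probability is $\eta_s$.

*Proof.* Sufficiency follows from Theorems 1 and 2. For necessity, apply Theorem 3 along a subsequence on which $\eta_s$ is bounded below. Under the final conditions, $(m\mu)^{-1/2}+\xi=O(\eta_s)$, so the two bounds match. ∎

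For constant $\rho$ and full coverage, $\eta_3\asymp n/m^2$. With $K\ge4$, the number of c-nodes must therefore grow faster than $\sqrt n$. The minimax rate is $n/m^2$ throughout the range $\sqrt n\ll m\ll n^{5/9}$.

## 6 Conclusion and Future Work

For generic block models, controllability can be recovered without synchronization. The price is a minimum resolution, set by the skewness of the counts when $K\ge4$ and, locally, by their variance when $K\le3$.

Three cases remain open. The converse does not cover $r\rho^2\to0$. For $K\le3$, we have not determined the threshold over large sets $\mathcal Q$, although $\eta_3\to0$ is sufficient for generic ones. Finally, the converse is proved with self-loops. Without them, the means of the diagonal counts give $K$ further equations, which may change the critical number of communities.

## Appendix

Throughout, $Q^*=\operatorname{Diag}(q_1,\dots,q_K)$ with $q_a=2^{-a}$. This matrix serves only to show that certain polynomials are nonzero. At $Q^*$, formula (4) reads
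$$(J_kL)_{ab}=L_{ab}q_b^k+L_{ba}q_a^k\quad(a\ne b),\qquad (J_kL)_{aa}=-2(-q_a)^kL_{aa}. \tag{5}$$

We also use the following consequence of Rosenthal's inequality. Since $\mu\ge1$, any linear combination of distinct counts satisfies, for fixed $p\ge2$,
$$\Big\|\sum_{i\le j}c_{ij}(X_{ij}-\mathbb EX_{ij})\Big\|_{L^p}\le C_p\sqrt\mu\,\Big(\sum c_{ij}^2\Big)^{1/2}. \tag{6}$$

### A.1 Proof of Lemma 1

Let $(\lambda_j,\psi_j)$ be the eigenpairs of $A$, and let $f(\lambda)=\lambda^2/((\epsilon+\lambda_1)^2-\lambda^2)$. Summing the series defining $\theta_i$ gives
$$r\theta_i-1=\frac1r\sum_{u\in\mathcal K_i}\tau_u,\qquad \tau_u=\sum_jf(\lambda_j)\psi_j(u)^2 .$$

By [12, Theorem 5.2], a graph with independent edges of probability at most $\rho\ge(\log n)/n$ satisfies $\|A-\mathbb EA\|\le C\sqrt{n\rho}$ with probability at least $1-1/n$. Self-loops change this norm by at most one. Call this event $\mathcal E$.

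Assumption 2 gives $d_a\ge\kappa/2$ eventually. By compactness and the Perron–Frobenius theorem, the top eigenvalue of $\mathbb EA$ is of order $n\rho$, and all others are smaller in modulus by a fixed factor. The squared entries of its unit Perron vector equal $w_a/n$ on community $a$.

On $\mathcal E$, we therefore have $f(\lambda_1)\asymp n\rho$ and
$$\sum_{j\ge2}f(\lambda_j)\le C\operatorname{tr}(A^2)/\lambda_1^2\le Cn/\lambda_1\le C/\rho,$$
because $\operatorname{tr}(A^2)=\mathbf 1^\top A\mathbf 1\le n\lambda_1$. Put $g_u=|n\tau_u/f(\lambda_1)-w_{a(u)}|$, where $a(u)$ is the community of $u$. The Davis–Kahan theorem now gives $n^{-1}\sum_ug_u\le C\xi$ on $\mathcal E$.

The law of $A$ and the event $\mathcal E$ are invariant under permutations within communities. Hence $\mathbb E[g_u1_{\mathcal E}]\le C\xi$ for every $u$. Averaging over the measured nodes yields
$$\frac1m\Big\|\frac{n}{f(\lambda_1)}(r\theta-\mathbf 1)-\Phi w\Big\|_1=O_P(\xi).$$
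Since $\|\Phi w\|_1/m=1+O(\beta)$, normalizing proves the lemma. ∎

### A.2 Proof of Theorem 1

Restrict $\Psi_s$ to pairs $(N,Q')$ with $N\mathbf 1=\mathbf 1$. Its derivative at $(I,Q)$ sends $(L,\dot Q)$ to the matrices
$$V_k=LQ^{\odot k}+Q^{\odot k}L^\top+kQ^{\odot(k-1)}\odot\dot Q .$$
Using $L\mathbf 1=0$, we find
$$V_2-2Q\odot V_1=J_2L,\qquad V_3-3Q\odot V_2+3Q^{\odot2}\odot V_1=J_3L. \tag{7}$$
Thus condition (ii) of Definition 1 says that this derivative is injective. Let $\mathcal T_Q$ be its image for $s=3$. At $(N,Q)$ with $N$ invertible, the derivative has the same rank, and its image is $N\mathcal T_QN^\top$.

**Part (a).** The off-diagonal equations in (5) for $k=2,3$ force $L=0$. So (ii) holds at $Q^*$, and hence generically.

*Claim.* For generic $Q$, if $(xx^\top,2\tau xx^\top,3\tau^2xx^\top)\in\mathcal T_Q$, then $x$ has at most one nonzero coordinate.

By (7), such a membership gives a solution, with $\tau_0=1$, of
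$$(J_2L)_{ab}=2\tau_0(\tau-\tau_0Q_{ab})x_ax_b,\qquad (J_3L)_{ab}=3(\tau-\tau_0Q_{ab})^2x_ax_b. \tag{8}$$
The complex symmetric matrices $Q$ for which (8) has a solution with $\tau_0=1$ and two nonzero coordinates of $x$ form a constructible set. It suffices to show that this set misses a Euclidean neighborhood of $Q^*$, since it then lies in a proper algebraic set.

Suppose instead that such matrices converge to $Q^*$. Scale $x$ and $(\tau_0,\tau)$ to unit length, and scale $L$ accordingly. Then $L$ is bounded by (ii), so a subsequence converges to a solution at $Q^*$.

At $Q^*$, (5) gives $(J_3L)_{aa}+q_a(J_2L)_{aa}=0$. Substituting (8),
$$(\tau-\tau_0q_a)(3\tau-\tau_0q_a)x_a^2=0\quad\text{for all }a.$$
The sets $\{q_a,q_a/3\}$ are disjoint. Hence $\tau_0\ne0$, and $x$ is a multiple of a single $e_a$. The off-diagonal equations then give $L=0$, and the $(a,a)$ equation gives $\tau=\tau_0q_a$.

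We may therefore rescale the sequence so that $\tau_0=1$, $x=e_a+\zeta$ with $\zeta_a=0$, and $\tau=Q_{aa}+\upsilon$. The triple $(L,\zeta,\upsilon)$ is nonzero and tends to zero. Dividing by its norm and taking a limit gives a nonzero solution, at $Q^*$, of
$$(J_kL)_{bc}=0,\qquad (J_kL)_{ab}=kq_a^{k-1}\zeta_b,\qquad (J_2L)_{aa}=2\upsilon,$$
for $k=2,3$ and $b,c\ne a$.

The first equations give $L_{bc}=0$ for all $b,c\ne a$, and hence $L_{ba}=0$. The second become $L_{ab}q_b^2=2q_a\zeta_b$ and $L_{ab}q_b^3=3q_a^2\zeta_b$. Since $2q_b\ne3q_a$, we get $\zeta=0$, then $L=0$, then $\upsilon=0$. This contradiction proves the claim.

Now consider the real invertible $Q$ for which (i) fails. They form a semialgebraic set. If it lies in no proper algebraic set, it has interior. Semialgebraic selection [14] then gives a $C^1$ solution $(N(Q),Q'(Q))$ of (3) on an open set of generic $Q$, with $N(Q)$ not a permutation.

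Differentiate the identity $\Psi_3(M,Q)=\Psi_3(MN(Q),Q'(Q))$ in $(M,Q)$ at $M=I$. This gives $\mathcal T_Q\subset N\mathcal T_{Q'}N^\top$. Equality holds because $\mathcal T_Q$ has the largest possible dimension, by (ii).

Taking $L=0$ and $\dot Q=e_ae_a^\top$ in $\mathcal T_{Q'}$ shows that the claim applies to $x=Ne_a$, with $\tau=Q'_{aa}$. So every column of the invertible matrix $N$ has exactly one nonzero entry. Since $N\mathbf 1=\mathbf 1$, it is a permutation matrix, a contradiction.

**Part (b).** For $K=2$, the diagonal equations in (5) show that $J_2$ is injective at $Q^*$.

For $K=3$, take $Q_{11}=Q_{12}=0$, $Q_{22}=Q_{23}=1$ and $Q_{33}=Q_{13}=2$. The diagonal entries of $J_2L=0$ give $L_{13}=L_{21}=L_{32}=0$. The other entries give
$$L_{12}+4L_{23}=0,\qquad L_{12}+4L_{31}=0,\qquad L_{23}+L_{31}=0,$$
so $L=0$. In both cases (ii) holds on a generic open set.

Suppose that (i) fails in arbitrarily small balls around a generic $Q$. Then there are $Q_j,Q_j'\to Q$ and $N_j\ne I$ with $\Psi_2(N_j,Q_j')=\Psi_2(I,Q_j)$.

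Put $R(Q)=Q^{\odot2}Q^{-1}$. By (3), $R(Q_j)N_j=N_jR(Q_j')$. Hence $N_j$ maps $R(Q'_j)^\ell\mathbf 1$ to $R(Q_j)^\ell\mathbf 1$ for every $\ell$. The vectors $R(Q)^\ell\mathbf 1$, $0\le\ell<K$, are generically a basis, because at $Q^*$ they form a Vandermonde matrix. Thus $N_j\to I$. This contradicts the local injectivity of $\Psi_2$ at $(I,Q)$, which follows from (ii).

**Part (c).** For generic $Q$, the rank of $J_2$ is maximal. The constant rank theorem then gives the manifold, and the derivative of $N(t)$ at $0$ maps onto $\ker J_2$. Its dimension is
$$p\ge K(K-1)-K(K+1)/2=K(K-3)/2.$$

For the last assertion, work over $\mathbb C$. Call a $p$-dimensional subspace $V\subset\mathcal L$ *degenerate* if $Vz$ has dimension less than $K-3$ modulo $\mathbf 1$ for some $z\notin\mathbb C\mathbf 1$. Degeneracy is a closed algebraic condition, because $z$ modulo $\mathbf 1$ ranges over a projective space. It suffices to find one $Q$ of maximal rank whose kernel is not degenerate.

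Let such matrices tend to $Q^*$, and let $V$ be a limit of their kernels. Put $\Sigma=(Q^*)^2$. By (5), the kernel at $Q^*$ is
$$\{Y\Sigma^{-1}:\ Y^\top=-Y,\ Y\Sigma^{-1}\mathbf 1=0\}.$$
It has dimension $K(K-3)/2+1$, so $V$ has codimension at most one in it.

Applied to $z$, this kernel gives the annihilator of $\Sigma^{-1}\mathbf 1$ and $\Sigma^{-1}z$. That space has dimension $K-2$, and it does not contain $\mathbf 1$ because $\mathbf 1^\top\Sigma^{-1}\mathbf 1>0$. So $V$ is not degenerate, and neither are the kernels close to it. ∎

### A.3 Proof of Theorem 2

**Step 1: The matrices $U_a$.** By Chebyshev's inequality, with probability tending to one, $\lambda_{\min}(\Phi_{I_a}^\top\Phi_{I_a})\ge\kappa m/7$ for all $a$. Each block used in line 2 then has a mean of rank $K$, whose smallest nonzero singular value is at least $cm\mu$. Its centered part $E$ satisfies
$$\mathbb E\|E\|^4\le\mathbb E\operatorname{tr}(EE^\top)^2\le Cm^3\mu^2,$$
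so $\|E\|=o_P(m\mu)$.

By Wedin's theorem, the column space of $U_a$ approaches that of $\Phi_{I_a}$. Hence, with probability tending to one, $G_a=U_a^\top\Phi_{I_a}/m$ has all its singular values in $[c,1]$. We condition on the partition and on these four blocks. No later line reads their entries.

**Step 2: First moments.** The means of $H_{ab}$ and $y_i^a$ are $G_aQG_b^\top$ and $G_aQ\phi_i$. By (6), their errors are $O(\eta_1)$ and $O((m\mu)^{-1/2})$ in $L^6$. In particular, $T=G_1G_2^{-1}+O_P(\eta_1)$.

Write $H=H_{43}$ and $\bar H=\mathbb EH$. Condition also on $X_{I_4,I_3}$, on an event of probability arbitrarily close to one where $\|H^{-1}-\bar H^{-1}\|\le C\eta_1$. For $i\in I_1$ and $j\in I_2$, write $y_i^3=\bar y_i+\nu_i$ and $y_j^4=\bar y_j+\nu_j$, where the bars denote means. The errors $\nu$ are centered, mutually independent, and independent of $X_{I_1,I_2}$.

We have $\mu\bar y_i^\top\bar H^{-1}\bar y_j=P^{(1)}_{ij}$. So $Y_{ij}=X_{ij}-P^{(1)}_{ij}+D_{ij}$, where
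$$D_{ij}/\mu=\bar y_i^\top(\bar H^{-1}-H^{-1})\bar y_j-\nu_i^\top H^{-1}\bar y_j-\bar y_i^\top H^{-1}\nu_j-\nu_i^\top H^{-1}\nu_j. \tag{9}$$
It follows that $\|D_{ij}\|_{L^6}\le C\sqrt{\mu/m}$.

**Step 3: Higher moments.** By (2), entrywise,
$$\mathbb E[Z^{(2)}\mid D]=P^{(2)}-D^2,\qquad \mathbb E[Z^{(3)}\mid D]=P^{(3)}-\tfrac32DP^{(2)}+\tfrac12D^3 .$$
Also $\mathbb E(Z^{(k)}_{ij})^2\le C\mu^k$, by (6).

Fix columns $u$ of $U_1$ and $u'$ of $U_2$, and put $c_{ij}=u_iu_j'/m^2$. Then
$$\sum_{i,j}|c_{ij}|\le1,\qquad \sum_{i,j}c_{ij}^2=m^{-2},\qquad \sum_i\Big(\sum_j|c_{ij}|\Big)^2\le m^{-1},$$
and the last bound also holds with $i$ and $j$ exchanged. The error of $\sum c_{ij}Z^{(k)}_{ij}$ has three sources.

- Given $D$, the entries of $Z^{(k)}$ are independent. Their fluctuation contributes $O_P(\mu^{k/2}/m)$.
- For $k=2,3$, the terms $D^k$ contribute $O_P((\mu/m)^{k/2})=O_P(\mu^{k/2}/m)$.
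- For $DP^{(2)}$, use $P^{(2)}_{ij}\le\mu$ and (9). The two middle terms of (9) give sums of independent centered variables. The total is
$$O_P\big(\mu^2[\eta_1+m^{-1/2}(m\mu)^{-1/2}+(m\mu)^{-1}]\big)=O_P(\mu^{3/2}/m).$$

Dividing by $r^2\rho^k$ and multiplying by $T^\top$, we obtain
$$S_k=G_1Q^{\odot k}G_1^\top+O_P(\eta_k).$$
Also $U_1^\top\mathbf 1/m=G_1\mathbf 1$ exactly. The pair $(G_1,Q)$ is feasible in line 5, so $\Psi_s(\hat G,\hat Q)-\Psi_s(G_1,Q)=O_P(\eta_s)$.

**Step 4: Inversion.** Let $G$ have singular values in $[c,1]$, and let $Q\in\mathcal Q$, $\|G'\|\le1$ and $Q'\in\mathcal S$. We claim that
$$\min_\Pi\big(\|G'\Pi-G\|+\|\Pi^\top Q'\Pi-Q\|\big)\le C\|\Psi_s(G',Q')-\Psi_s(G,Q)\|,$$
where $\Pi$ ranges over permutation matrices.

If not, take a convergent sequence along which the ratio of the right side to the left tends to zero. The two limit points have the same image under $\Psi_s$. By (i), applied to $N=G^{-1}G'$, they coincide after relabeling. The normalized differences then have a subsequence converging to a nonzero vector in the kernel of the derivative of $\Psi_s$. Writing this vector as $(GL,\dot Q)$, we get $L\mathbf 1=0$ and $V_1=\dots=V_s=0$. This contradicts (ii), by (7).

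Thus $(\hat G,\hat Q)=(G_1,Q)+O_P(\eta_s)$ after relabeling. Step 2 then gives the bound for $\hat\Phi$. The map $w$ is Lipschitz near the compact set of parameters involved, so Lemma 1 gives the bound for $\hat\pi$. ∎

### A.4 Lemma and Proof: Remixing changes the profile

Replacing $(\Phi,Q,d)$ by $(\Phi N,N^{-1}QN^{-\top},N^\top d)$ preserves $\mathbb EX$. The new limiting profile is $\Phi\,\omega(N,d)/m$, where
$$\omega(N,d)=N\,w(N^{-1}QN^{-\top},N^\top d).$$

**Lemma 2.** Let $Q$ be generic with positive entries, and let $0\ne L\in\mathcal L$. For almost every $d$ in the simplex, the derivative of $\omega(I+tL,d)$ at $t=0$ is nonzero.

*Proof.* The dominant eigenvalue of $Q\operatorname{Diag}(d)$ is simple on the closed simplex, so the derivative is analytic in $d$ there. It suffices to find a vertex $d=e_a$ at which it is nonzero.

Let $N=I+tL$. Let $v(t)$ be the relevant eigenvector, with $v(0)=Qe_a$. Then $Nv$ is an eigenvector of $QM$, where
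$$M=N^{-\top}\operatorname{Diag}(N^\top e_a)N^{-1}=e_ae_a^\top+t\sum_cL_{ac}(e_c-e_a)(e_c-e_a)^\top+O(t^2).$$
Differentiating the eigenvalue equation shows that, modulo $v(0)$, the derivative of $Nv$ is $Q_{aa}^{-1}\sum_cL_{ac}(Q_{ca}-Q_{aa})Qe_c$. Hence, modulo $v(0)^{\odot2}$, the derivative of $Nv^{\odot2}$ has $b$-th entry
$$g_{ab}=\sum_cL_{bc}(Q_{ca}-Q_{ba})^2+\frac{2Q_{ab}}{Q_{aa}}\sum_cL_{ac}(Q_{ca}-Q_{aa})Q_{bc}.$$

If the derivative of $\omega$ vanishes at every vertex, then $Q_{aa}^2g_{ab}=Q_{ab}^2g_{aa}$ for all $a\ne b$. This is a square linear system for $L$, with coefficients rational in $Q$. At $Q^*$ it reads $q_a^4L_{ba}=0$. Its determinant is therefore generically nonzero, which forces $L=0$. ∎

### A.5 Lemma and Proof: Realizing a remixing with whole nodes

Compositions must be multiples of $1/r$. In sparse graphs, ordinary rounding of $\Phi N(t)$ would alter the variances detectably. We need a more accurate choice.

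**Lemma 3.** Let $K\ge4$, and let $N(t)$ be as in Theorem 1(c). Fix a matrix $F$ with $F\mathbf 1=\mathbf 1$, a ball $\mathcal B$ in the space of $t$, and a sufficiently small $h>0$. Let $cr^{-1/4}\le\eta\le1$. For large $r$, there are $t\in h\eta\mathcal B$ and matrices $F_r,F_r'$, with unit row sums and entries in $\mathbb Z/r$, such that
$$F_r=F+O(r^{-1/10}),\qquad F_r'=F_rN(t)+O(r^{-9/7}).$$

*Proof.* Let $E=[I_{K-1},\,-\mathbf 1]$, and define $\bar N(t)$ by $EN(t)=\bar N(t)E$. Put $k=K-3$, $R=r^{9/10}$ and $\gamma=r^{-2/7}$. For a nonzero $z\in\mathbb Z^{K-1}$, call $t$ *bad for $z$* if $\bar N(t)z$ is within $2K/R$ of $\mathbb Z^{K-1}$.

By Theorem 1(c) and compactness of the unit sphere, some $k\times k$ minor of the derivative of $\bar N(t)z/\|z\|$ at $0$ has modulus at least a fixed constant. Slice $h\eta\mathcal B$ parallel to the corresponding $k$ coordinates of $t$. For small $h$, the corresponding $k$ entries of $\bar N(t)z$ define on each slice a bi-Lipschitz map with both constants of order $\|z\|$.

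The image of a slice comes close to $O((1+\eta\|z\|)^k)$ integer points. Each accounts for measure $O((R\|z\|)^{-k})$ in the slice. So the fraction of $h\eta\mathcal B$ that is bad for $z$ is at most
$$C_hR^{-k}\big(1+(\eta\|z\|)^{-1}\big)^k.$$
Sum this over $0<\|z\|<2K/\gamma$ in dimension $k+2$. Since $\eta\ge\gamma$ for large $r$, and $k\ge1$, the sum is at most
$$C_hR^{-k}\big(\gamma^{-k-2}+\eta^{-k}\gamma^{-2}\big)\le C_h(R\gamma^3)^{-k}\to0 .$$

Fix $t$ that is bad for none of these $z$. Consider the lattice
$$\Gamma=\{(y/R,\ (y\bar N-p)/\gamma):\ y,p\in\mathbb Z^{K-1}\},$$
with $y,p$ as row vectors. Its dual consists of the vectors $(R(q+\bar Nz),-\gamma z)$ with $q,z$ integral. By the choice of $t$, every nonzero dual vector has length at least $2K$.

The covering radius of a lattice, multiplied by the length of a shortest nonzero dual vector, is at most the dimension [13]. Hence $\Gamma$ has covering radius at most one.

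For a row $f$ of $F$, write $rf=re_K^\top+y_0E$ and $re_K^\top N=re_K^\top+\alpha E$. There are integral $y,p$ with $\|y-y_0\|\le R$ and $\|y\bar N+\alpha-p\|\le\gamma$. Take $e_K^\top+yE/r$ and $e_K^\top+pE/r$ as the corresponding rows of $F_r$ and $F_r'$. ∎

### A.6 Lemma and Proof: Hellinger distance between counts

Write $\mathsf H^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$ and $\sigma=\sqrt\mu$.

**Lemma 4.** Let $r\to\infty$ with $r\rho^2\ge c$. Let $P,P'$ be the laws of a count $X_{ij}$, possibly with $i=j$, in two instances with $Q,Q'\in\mathcal Q$. Let $\Lambda,\tilde\Lambda$ be their log moment generating functions. Suppose that $\varepsilon\ge r^{-2}$ and
$$|\Lambda(z)-\tilde\Lambda(z)|\le\varepsilon\big(|\sigma z|^2+|\sigma z|^3\big)\quad\text{for complex }|z|\le1/4 .$$
Then $\mathsf H^2(P,P')\le C\varepsilon^2$ for large $r$.

*Proof.* We may assume $\varepsilon\le1$. Each count is a sum of order $r^2$ independent Bernoulli variables with weights $1$ or $2$, and at least $r$ of the weights equal $1$. On $|z|\le1/4$ we have $|e^{2z}-1|<2/3$. So $\Lambda$ is analytic there, and its first three derivatives are $O(\sigma^2)$ on $|z|\le1/5$.

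Tilting by $e^{\vartheta X}$, with real $|\vartheta|\le1/10$, keeps the success probabilities in $[c\rho,1-c]$. Thus $\Lambda''(\vartheta)\asymp\sigma^2$. Using $|1-p+pe^{\mathrm it}|^2=1-2p(1-p)(1-\cos t)$, the tilted characteristic function $\chi_\vartheta$ of either count satisfies
$$|\chi_\vartheta(t)|\le e^{-c\sigma^2t^2}\ \ (|t|\le\tfrac1{10}),\qquad |\chi_\vartheta(t)|\le e^{-c\sqrt r}\ \ (\tfrac1{10}\le|t|\le\pi). \tag{10}$$

Put $M=\varepsilon^{-1/12}$, so that $M\le r^{1/6}=o(\sigma)$. Let $x$ be an integer such that $y=(x-\mathbb EX_{ij})/\sigma$ satisfies $|y|\le M$. Choose $\vartheta$ with $\Lambda'(\vartheta)=x$. Then $|\sigma\vartheta|\le C|y|$. Fourier inversion gives
$$P(x)=\frac{e^{\Lambda(\vartheta)-\vartheta x}}{2\pi}\int_{-\pi}^{\pi}\chi_\vartheta(t)e^{-\mathrm itx}\,dt\ \ge\ \frac c\sigma\,e^{\Lambda(\vartheta)-\vartheta x}.$$
For the inequality, note that near zero the integrand is $\exp(-\Lambda''(\vartheta)t^2/2+O(\sigma^2|t|^3))$. By (10), the integral is uniformly asymptotic to the Gaussian one.

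Apply the same inversion, with the same $\vartheta$, to $P'$. We have $|\Lambda(\vartheta)-\tilde\Lambda(\vartheta)|\le C\varepsilon M^3\le C$. Using (10) and $|e^a-e^b|\le|a-b|(|e^a|+|e^b|)$, we get
$$|P(x)-P'(x)|\le Ce^{\Lambda(\vartheta)-\vartheta x}\Big(\frac{\varepsilon(1+|y|)^3}{\sigma}+e^{-c\sqrt r}\Big)\le C\varepsilon(1+|y|)^3P(x).$$
These $x$ contribute at most $\sum(P-P')^2/P\le C\varepsilon^2$ to $\mathsf H^2$, by (6).

The hypothesis forces the two laws to have the same mean. By (6) with $p=24$, each gives the remaining $x$ a mass of at most $CM^{-24}=C\varepsilon^2$. ∎

### A.7 Proof of Theorem 3

Fix a generic $Q$ in the interior of $\mathcal Q$. Fix a nonzero $L\in\mathcal L$, taken in $\ker J_2$ if $s=3$. Choose a row-stochastic $F$ with positive entries such that $\lambda_{\min}(F^\top F/K)>\kappa$ and such that Lemma 2 applies at $d_\circ=F^\top\mathbf 1/K$. This is possible because the other conditions define a nonempty open set of $F$.

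Let $h>0$ be a small constant. The constants $c,C$ below do not depend on $h$. The hypothesis of the theorem gives
$$\eta\sqrt\rho\ge cr^{-1/4},\qquad m\le r\rho^{-3/2}/\eta\le Cr^{7/4}.$$

**Step 1: Two instances.** We choose $F_r\to F$ and $F_r'=F_rN$, both with unit row sums and entries in $\mathbb Z/r$.

- If $s=2$, ordinary rounding gives $N=I+h\eta L+O(1/r)$.
- If $s=3$, take $t_0$ such that the derivative of $N(t)$ at $0$ in direction $t_0$ is $L$. Let $\mathcal B$ be a ball around $t_0$ on which the directional derivative of $\omega(N(t),d_\circ)$ at $0$ stays bounded away from zero. Lemma 3 gives $N=N(t)+O(r^{-9/7})$ for some $t\in h\eta\mathcal B$.

Let the rows of $\Phi$ run cyclically through those of $F_r$. Put $\Phi'=\Phi N$, $Q'=N^{-1}QN^{-\top}$ and $\bar d=\Phi^\top\mathbf 1/m$, so that $\bar d\to d_\circ$.

Choose the community sizes by rounding $n\bar d$ and $nN^\top\bar d$, respectively, to vectors of adjacent integers with sum $n$. Since $n\ge mr$, each community is large enough to contain its measured nodes. For small $h$, both instances satisfy Assumption 2 with $\beta=1/n$.

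In both cases $\|N-I\|\le Ch\eta$, and the rounding error is $o(\eta)$. For small $h$, Taylor's theorem and Lemma 2 give $\|\omega(N,\bar d)-w(Q,\bar d)\|\ge ch\eta$. Since $F_r$ is well conditioned, the two limiting profiles are at $\ell_1$ distance at least $ch\eta$.

**Step 2: Their moments.** Put $\Delta_k=\|NQ'^{\odot k}N^\top-Q^{\odot k}\|$. Then
$$\Delta_1=0,\qquad \Delta_2\le Ch\eta_2,\qquad \Delta_k\le Ckh\eta\quad(k\ge3). \tag{11}$$
For $s=2$, the middle bound follows from $\eta\le\eta_2$. For $s=3$, the matrix $N(t)$ matches second moments exactly, so $\Delta_2=O(r^{-9/7})$. This is $o(\eta_2)$, because $\eta_2=\eta_3\sqrt\rho/r\ge cr^{-5/4}$.

**Step 3: Their laws.** For $i\ne j$, the log moment generating function of $X_{ij}$ is $g_{ij}(e^z-1)$, where
$$g_{ij}(\zeta)=\sum_{k\ge1}(-1)^{k-1}P^{(k)}_{ij}\zeta^k/k .$$
By (11) and $\eta\le\eta_3$, for $|\zeta|\le2/3$ the two instances give values of $g_{ij}$ that differ by at most
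$$Chr^2\big(\rho^2\eta_2|\zeta|^2+\rho^3\eta_3|\zeta|^3\big)=\frac{Ch}m\big(|\sigma\zeta|^2+|\sigma\zeta|^3\big).$$
So Lemma 4 applies with $\varepsilon=Ch/m$, which exceeds $r^{-2}$ for large $r$.

A diagonal count includes each internal edge twice and each loop once. Its log moment generating function is
$$\tfrac12g_{ii}(e^{2z}-1)+r\sum_a\Phi_{ia}\,\ell(\rho Q_{aa},z),$$
where
$$\ell(p,z)=\log(1+p(e^z-1))-\tfrac12\log(1+p(e^{2z}-1)).$$
The linear term of $\ell$ in $z$ vanishes, so $|\ell|\le Cp|z|^2$ and $|\partial_p\ell|\le C|z|^2$. The second summand therefore differs between the instances by at most $Ch(\eta/r)|\sigma z|^2$. Moreover,
$$m\eta^2/r^2\le\eta/(r\rho^{3/2})\le C.$$
So Lemma 4 applies to diagonal counts with $\varepsilon=Ch/\sqrt m$.

The counts with $i\le j$ are independent. The squared Hellinger distance between the two laws of $X$ is therefore at most
$$Cm^2(h/m)^2+Cm(h/\sqrt m)^2\le Ch^2 .$$
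Fix $h$ so small that their total variation distance is at most $1/4$.

**Step 4: Conclusion.** By Le Cam's two-point bound [15], in one of the two instances any estimator misses the limiting profile by at least $ch\eta/2$ with probability at least $3/8$. With $\beta=1/n$ and $n\ge mr$, the error term of Lemma 1 satisfies $\xi\le C\eta^2/\sqrt m=o(\eta)$. Hence the estimator misses $\pi$ by at least $ch\eta/4$ with probability at least $3/8-o(1)$, which eventually exceeds $1/3$. ∎
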